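# The Large-Population Bias-Variance Frontier and the Value of a Second Round in Data Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms that buy data from privacy-conscious agents usually post one menu and apply a linear estimator. We determine what these restrictions cost in the model of Liao, Su, Ziani, Wierman and Huang, with binary data that is monotonically related to cost. We assume regular cost distributions, a fixed participation profile and a fixed budget per agent. We characterize the large-population frontier between worst-case bias and worst-case variance over all truthful adaptive mechanisms and all estimators. The lower bound holds for every population size, and two rounds of purchases attain it in the limit.

For a single group whose participants' costs span a ratio $R$, at a prescribed bias of at most $1/4$, linear mechanisms lose a factor $O((1+\ln R)^2)$ in variance and one-round mechanisms lose $O(1+\ln R)$. An example attains both orders. Without the monotone relation between data and cost, both losses are bounded by a constant.

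## 1 Introduction

People with the most to hide tend to ask the most for their data. A platform that estimates the prevalence of a sensitive condition therefore faces two difficulties. Part of the population never joins, which causes bias. Expensive participants can be sampled only rarely, which causes variance.

The standard response is to post a menu of prices and selection probabilities, and to reweight the purchased data with the Horvitz-Thompson estimator [1, 2]. Outside a pooling region, the best such menu selects an agent with probability inversely proportional to the square root of her virtual cost. Liao, Su, Ziani, Wierman and Huang [3] extend this square-root rule to platforms with information leakage and incomplete participation. They assume that agents with higher costs are more likely to have the sensitive trait, and they optimize a combination of bias and variance.

Their optimization fixes the estimator, and the menu does not react to the data. In this paper, *we ask how much an analyst can gain by choosing any estimator and buying data adaptively.* The gain can be arbitrarily large, and its source is the monotone relation between data and cost.

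**Contributions.** We work with binary data, regular costs and a fixed participation profile. First, we prove a lower bound on the worst-case bias of every truthful, budget-feasible mechanism in terms of its worst-case variance. A two-round mechanism attains the bound as the population grows with a fixed budget per agent (Theorem 1). With $I$ groups, the frontier is an explicit supremum over $2I+1$ real parameters (Theorem 2).

Second, for one group and a prescribed bias of at most $1/4$, we determine the optimal variance of three classes of mechanisms up to absolute constants (Theorem 3). Each class is governed by a different functional of the virtual cost. For example, fix a participation rate in $[1/2,1)$, let the participants' costs follow an equal-revenue distribution on $[1,R]$, and take a small budget. At the least possible bias, the optimal variances have the following relative orders.

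| Class of mechanisms | Relative variance |
|---|---|
| One round, linear estimator | $\ln^2R$ |
| One round, any estimator | $\ln R$ |
| Two or more rounds, any estimator | $1$ |

In this example, the two-round mechanism has half the bias of the mechanism in [3] and a variance smaller by a factor of order $\ln^2R$. The gaps between the three classes have the largest possible order in $R$ (Corollaries 1 and 2). They disappear when the monotonicity assumption is dropped (Proposition 1).

These results take the worst cases of bias and variance separately. The objective in [3] is the worst case of their weighted sum. When the weights keep both terms of the same order, we show that two rounds are again asymptotically optimal, and we determine the optimal value within a factor of two (Proposition 2). We claim neither a closed form nor logarithmic gaps for that objective.

**Related Literature.** Roth and Schoenebeck [1] and Chen et al. [2] minimize worst-case variance among linear unbiased estimators. Chen and Zheng [4] learn the cost distribution online and allow bias by ignoring expensive data. The closest work is [3], whose treatment of leakage builds on Acemoglu et al. [5]. The guarantees in [1–4] concern prescribed families of estimators.

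Two recent papers allow arbitrary estimators under squared loss and known costs. Harding, Singh and Kandasamy [6] find asymptotically minimax fixed sampling plans. Tao [7] shows that adapting to outcomes has no minimax value in a symmetric model with one Bernoulli mean. Neither treats incentives or a constraint on bias.

In statistics, Low [8] characterizes the bias-variance frontier for linear functionals over convex classes in Gaussian models, where affine estimators attain it. Our formula (3) is modeled on his. Our lower bound integrates the Cramér-Rao inequality along a path, as in [8] and in Derumigny and Schmidt-Hieber [9]. Polyanskiy and Wu [10] show that empirical averages are minimax up to a constant under squared loss in convex i.i.d. models. Our gaps are consistent with their result because we hold the bias fixed (see Corollary 1).

The construction combines Myerson's payment rule [11], the arcsine transformation, McShane's extension formula [12], and Neyman allocation from a pilot sample [13, 14]. That monotonicity can make adaptive sampling useful is known for noiseless randomized quadrature [15]. To our knowledge, the frontier under truthfulness and budget constraints and the separations above are new.

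## 2 System Model

We use the model of [3], with the participation profile held fixed.

### 2.1 Agent model

There are $s$ independent agents. An agent belongs to a publicly known group $i\in\{1,\dots,I\}$ with probability $q_i>0$. She has a verifiable data point $x\in\{0,1\}$ and a private cost $c$. In group $i$, the cost has a known distribution $F_i$ with a positive continuous density $f_i$ on $[c_{\min},c_{\max}]$, where $c_{\min}>0$.

Fix participation rates $\theta_i\in(0,1]$. Let $\hat c_i=F_i^{-1}(\theta_i)$ and $\theta=\sum_iq_i\theta_i$. Apart from her payment, an agent's utility is

$$
\begin{cases}
-g_i(c)&\text{if she stays out},\\
w-b_ic&\text{if she joins and is not selected},\\
w-c&\text{if she joins and is selected}.
\end{cases}
$$

Here $w$ is the participation benefit, and $g_i(c)$ and $b_ic$ are privacy costs. We assume that $0\le b_i<1$ and that $b_ic-g_i(c)$ is non-decreasing. These quantities may depend on the participation profile, which each agent takes as given. As in [3], leakage enters only through the utilities.

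### 2.2 Costs and data

Both of the following assumptions appear in [3]. They are in force throughout, except where Proposition 1 drops the second.

**Assumption 1 (Regularity).** The virtual cost $\phi_i(c)=(1-b_i)\big(c+F_i(c)/f_i(c)\big)$ is non-decreasing.

**Assumption 2 (Monotonicity).** The unknown function $p_i(c)=\Pr[x=1\mid i,c]$ is non-decreasing.

We describe an agent by her *type* $z=(i,u)$, where $u=F_i(c)$, and we also view $\phi_i$ and $p_i$ as functions of $u$. For a function $h$ of the type, write $\int h=\sum_iq_i\int_0^1h_i(u)\,du$. We call $h$ *monotone* if every $h_i$ is non-decreasing. Let $\mathcal P$ be the set of monotone functions with values in $[0,1]$. The analyst estimates $\mu(p)=\int p$.

## 3 Mechanism Design

### 3.1 Problem Statement

**Definition 1 (Mechanism).** Each agent either stays out or joins and reports a cost. The analyst then buys participants' data points one at a time, and learns a data point only by buying it. Each decision may depend on the groups, the reports, the earlier purchases and a random seed. Finally, she pays the participants and outputs an estimate $\hat\mu$, using everything she has seen.

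Let $\mathcal O$ be the set of selected agents. A mechanism is *one-round* if $\mathcal O$ is chosen without looking at any data. It is *two-round* if the purchases are made in two batches. It is *linear* if it is one-round and

$$\hat\mu=W_0+\sum_{k\in\mathcal O}W_kx_k,$$

where the weights may depend on the groups, the reports and the seed. The mechanisms of [1–3] are linear.

**Definition 2 (Feasibility).** A mechanism is feasible with budget $B$ if the following hold for every $p\in\mathcal P$.

1. It is a Bayes-Nash equilibrium for each agent, whatever her data point, to join and report truthfully if $c\le\hat c_i$, and to stay out otherwise.
2. The expected total payment is at most $B$.

The worst-case bias and variance of a mechanism are

$$\mathbb B=\sup_{p\in\mathcal P}|\mathbb E_p\hat\mu-\mu(p)|,\qquad \mathbb V=\sup_{p\in\mathcal P}\operatorname{Var}_p(\hat\mu).$$

We consider only mechanisms with $\mathbb V<\infty$. When $s$ varies, $B/s$ and all other parameters stay fixed.

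**Definition 3 (Attainability).** A class of mechanisms attains $(\beta,v)$ if it contains a feasible sequence, indexed by $s$, with $\limsup\mathbb B\le\beta$ and $\limsup s\mathbb V\le v$.

### 3.2 Payment Function

Let $r_i=b_i\hat c_i-g_i(\hat c_i)-w$ be the compensation that the threshold agent needs in order to join. The budget per agent that remains for purchases is

$$\rho=B/s-\sum_iq_i\theta_ir_i .$$

As in [3], we assume $\rho>0$. Let $\mathcal A$ be the set of allocation rules $A$ with values in $[0,1]$ such that each $A_i$ is non-increasing, $A_i(u)=0$ for $u>\theta_i$, and $\int\phi A\le\rho$.

**Lemma 1.**

(i) For a feasible mechanism and $p\in\mathcal P$, let $A^p(z)$ be the probability that an agent of type $z$ is selected, averaged over the $s$ agents. Then $A^p\in\mathcal A$.

(ii) Let $A\in\mathcal A$. The menu that selects a report $c\le\hat c_i$ with probability $A_i(c)$ and pays, in expectation,

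$$P_i(c)=r_i+(1-b_i)\Big(cA_i(c)+\int_c^{\hat c_i}A_i(y)\,dy\Big)\tag{1}$$

is truthful, induces the thresholds $\hat c_i$, and costs at most $B/s$ per agent in expectation.

The proof is in Appendix A. Adaptivity thus lets the allocation rule depend on $p$, but only within $\mathcal A$.

## 4 The Worst-Case Bias-Variance Frontier

We first characterize the frontier and its least favorable distributions. We then compare the three classes of mechanisms, and finally return to the weighted objective of [3].

### 4.1 Characterizing the frontier

Write $p=\sin^2\alpha$. An *angle function* is a monotone $\alpha$ with values in $[0,\pi/2]$, and its mean is $m(\alpha)=\int\sin^2\alpha$. In this parametrization, the Fisher information of a purchased data point does not depend on $p$.

Let $\mathcal B$ be either $\mathcal A$ or a singleton $\{A\}\subset\mathcal A$. Define

$$\|\Delta\|_{\mathcal B}^2=\sup_{A\in\mathcal B}\int A\Delta^2,\tag{2}$$

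$$\beta_{\mathcal B}(v)=\frac12\sup_{\alpha,\alpha'}\Big\{m(\alpha')-m(\alpha)-2\sqrt v\,\|\alpha'-\alpha\|_{\mathcal B}\Big\},\tag{3}$$

where $\alpha$ and $\alpha'$ range over angle functions.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(i) For every $s$, every feasible mechanism satisfies $\mathbb B\ge\beta_{\mathcal A}(s\mathbb V)$. A feasible one-round mechanism with allocation rule $A$ satisfies $\mathbb B\ge\beta_{\{A\}}(s\mathbb V)$.

(ii) For every $v\ge0$, two-round mechanisms attain $(\beta_{\mathcal A}(v),v)$. For every $A\in\mathcal A$, one-round mechanisms attain $(\beta_{\{A\}}(v),v)$.

The proof is in Appendix B. A variance bound forces the expectation of the estimator to be Lipschitz in $\alpha$ for the seminorm (2). The quantity (3) is the error of the best uniform approximation of $m$ by such a Lipschitz function. Our mechanism estimates that approximation, using a small first round to choose the menu for the remaining agents.

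Comparing $p=0$ with the indicator of the non-participants gives $\beta_{\mathcal A}(v)\ge(1-\theta)/2$. This is the familiar limit imposed by missing data.

### 4.2 Least favorable distributions

Let $S(y)=\sin^2(\min\{y,\pi/2\})$.

**Theorem 2.** Under Assumptions 1 and 2,

$$\beta_{\mathcal A}(v)=\frac12\sup\left\{\sum_iq_iH_i-2\sqrt v\Big(\tau^2\rho+\sum_iq_i\int_0^{\theta_i}(\delta_i^2-\tau^2\phi_i)_+\,du\Big)^{1/2}\right\},\tag{4}$$

where the supremum is over $\tau>0$, $\delta_i\ge0$ and $a_i\in[0,\pi/2]$, and

$$H_i=1-\theta_i+\int_0^{\theta_i}S\big(a_i+\max\{\delta_i,\tau\sqrt{\phi_i}\}\big)\,du-\sin^2a_i .$$

The proof is in Appendix C. Formula (4) compares two populations. In the first, data is independent of cost within each group. In the second, the angle is flat at low costs, then grows with $\sqrt{\phi_i}$, and finally saturates.

For a simple illustration, let everyone participate and let $\rho\ge\int\phi$. Then $m(\alpha')-m(\alpha)\le\sin\|\alpha'-\alpha\|_{\mathcal A}$ by Jensen's inequality, with equality for constants $\alpha\le\alpha'$ symmetric about $\pi/4$. Hence, for $v\le1/4$,

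$$\beta_{\mathcal A}(v)=\tfrac12\big(\sqrt{1-4v}-2\sqrt v\arccos(2\sqrt v)\big).$$

At $v=1/16$ this is about $0.171$, whereas shrinking the sample mean linearly toward $1/2$ gives bias $0.25$.

### 4.3 Linear, one-round and adaptive mechanisms

In this subsection $I=1$, and we drop the group index. Fix a bias level $\beta$ with $(1-\theta)/2\le\beta<1/2$. Let $v_{\rm lin}(\beta)$, $v_{\rm one}(\beta)$ and $v_{\rm all}(\beta)$ be the infima of the values $v$ for which linear, one-round and unrestricted mechanisms attain $(\beta,v)$.

Put $u_1=1-2\beta$, $u_2=(1-4\beta)_+$ and $K_0=\big(\int_0^{u_2}\sqrt\phi\,du\big)^2$. Define

$$
\begin{aligned}
K_{\rm lin}&=\Big(\int_0^{u_1}\sqrt{\phi(u)}\,du\Big)^2,\\
K_{\rm one}&=\max\Big\{K_0,\ 2\int_0^{u_1}(u_1-u)\phi(u)\,du\Big\},\\
K_{\rm all}&=\max\Big\{K_0,\ \sup_{u\le u_1}(u_1-u)^2\phi(u)\Big\}.
\end{aligned}
$$

**Theorem 3.** Let $I=1$ and $(1-\theta)/2\le\beta<1/2$. Under Assumptions 1 and 2, each class $\bullet\in\{\mathrm{lin},\mathrm{one},\mathrm{all}\}$ satisfies

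$$\frac1{\pi^2}\max\Big\{u_1^2,\frac{K_\bullet}{\rho}\Big\}\le v_\bullet(\beta)\le5\max\Big\{1,\frac{K_\bullet}{\rho}\Big\}.\tag{5}$$

The proof is in Appendix D. For $\beta\le1/4$, the two sides differ by at most an absolute constant factor. At $\beta=0$ the three functionals coincide. At a fixed $\beta$, leakage and participation affect all three ratios $K_\bullet/\rho$ through the same factor $(1-b)/\rho$.

The next result limits how far linear mechanisms can be improved.

**Corollary 1.** In the setting of Theorem 3, let $\beta\le1/4$ and $R=\hat c/c_{\min}$. With $C=40\pi^2$,

$$v_{\rm lin}(\beta)\le C(1+\ln R)^2v_{\rm all}(\beta),\qquad v_{\rm one}(\beta)\le C(1+\ln R)\,v_{\rm all}(\beta).$$

Moreover, $v_{\rm lin}(2\beta)\le Cv_{\rm all}(\beta)$.

Both logarithmic factors are necessary.

**Corollary 2.** Let $I=1$, $\theta\in[1/2,1)$, $\beta=(1-\theta)/2$, $R\ge2$ and $\rho\le(1-b)/4$. Let

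$$F(c)=\theta\,\frac{1-1/c}{1-1/R}\qquad(1\le c\le R),$$

and continue $F$ above $R$ with constant density $f(R)$ until it reaches one. Then Assumption 1 holds. Under Assumption 2, up to factors that depend only on $\theta$,

$$v_{\rm lin}(\beta)\asymp\frac{1-b}{\rho}\ln^2R,\qquad v_{\rm one}(\beta)\asymp\frac{1-b}{\rho}\ln R,\qquad v_{\rm all}(\beta)\asymp\frac{1-b}{\rho}.$$

For comparison, the Horvitz-Thompson estimator of [3] has bias $1-\theta=2\beta$ when only the non-participants have $x=1$. Conditional on $s\theta$ participants, as in [3], its variance at $p\equiv1/2$ is at least

$$\frac1{4s\theta^2}\int_0^\theta\frac{du}{A(u)}\ge\frac{K_{\rm lin}}{4s\rho},$$

by the Cauchy-Schwarz inequality. This gives the simultaneous improvement stated in the introduction.

The intuition is as follows. Non-participants are most ambiguous when participants have $p$ near zero, and data near zero has little noise. The difficult task is then to find where $p$ starts to rise. One menu must cover about $\ln R$ cost scales at once, whereas a first round can identify the relevant scale. This reasoning relies on monotonicity, and so do the gaps.

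**Proposition 1.** In the setting of Theorem 3, drop Assumption 2, so that $\mathcal P$ contains all measurable $p$ with values in $[0,1]$. Then (5) holds for all three classes with $K_{\rm lin}$ in place of $K_\bullet$.

The two corollaries and the proposition are proved in Appendix E.

### 4.4 The weighted objective

For $\lambda>0$, let

$$J_s=\inf\ \sup_{p\in\mathcal P}\big\{s\operatorname{Var}_p(\hat\mu)+\lambda|\mathbb E_p\hat\mu-\mu(p)|\big\},$$

where the infimum is over feasible mechanisms with $s$ agents. Up to scaling, this is the objective of [3] with variance weight $\gamma=s/(s+\lambda)$.

**Proposition 2.** Under Assumptions 1 and 2, $J_s$ converges to $J=\inf_sJ_s$, and two-round mechanisms achieve this limit. Moreover,

$$\tfrac12\inf_{v\ge0}\{v+\lambda\beta_{\mathcal A}(v)\}\le J\le\inf_{v\ge0}\{v+\lambda\beta_{\mathcal A}(v)\}.$$

The proof is in Appendix F.

## 5 Concluding Remarks

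When binary data is monotone in cost, a nonlinear estimator and a second round can each reduce the variance by a logarithmic factor at the same worst-case bias. Further rounds bring no asymptotic gain. An analyst who can accept twice the bias loses only a constant factor with a linear mechanism, in the single-group setting of Corollary 1.

Our nonlinear constructions are asymptotic, and the population they need may grow with $R$. Three questions remain open: the population size at which the gaps appear, their size with many groups, and a closed form for $J$.

## A Proof of Lemma 1

This is Myerson's argument [11], applied separately to each value of the data point.

(i) Fix $p$, an agent and her group $i$. Let $a(c)$ be her selection probability when she reports $c$. It does not depend on her data point $x$, because the other agents are independent of her and $x$ is unseen until she is selected. Let $P(c,x)$ be her expected payment. By truthfulness, for $c\le\hat c_i$,

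$$U(c,x):=P(c,x)-(1-b_i)c\,a(c)=\max_{c'\le\hat c_i}\{P(c',x)-(1-b_i)c\,a(c')\}.$$

Thus $U(\cdot,x)$ is convex with subgradient $-(1-b_i)a$. So $a$ is non-increasing, and

$$U(c,x)=U(\hat c_i,x)+(1-b_i)\int_c^{\hat c_i}a(y)\,dy.$$

The threshold agent joins, so $U(\hat c_i,x)\ge r_i$. Hence, for both values of $x$, the payment $P(c,x)$ is at least the expression (1) with $a$ in place of $A_i$. By Fubini's theorem, the integral of that expression against $dF_i$ over $c\le\hat c_i$ is

$$\theta_ir_i+\int_{c_{\min}}^{\hat c_i}\phi_i\,a\,dF_i.$$

Summing over groups and agents gives $\int\phi A^p\le\rho$.

(ii) Since $A_i$ is non-increasing, the best report under (1) is $\min\{c,\hat c_i\}$. The resulting value of $U$ is at least $r_i$ if $c\le\hat c_i$, and at most $r_i$ otherwise. The gain from joining is $U-(b_ic-g_i(c)-w)$. The subtracted term is non-decreasing and equals $r_i$ at $\hat c_i$, so the threshold strategy is optimal. The computation in (i) gives the expected payment. ∎

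## B Proof of Theorem 1

### B.1 The lower bound

Given the types and the seed, a mechanism is a decision tree that queries independent bits. The joint law of the types, the seed and the purchased data under $p=\sin^2\alpha$ therefore has density

$$L_\alpha=\prod_{k\in\mathcal O}2\big(\sin^2\alpha(z_k)\big)^{x_k}\big(\cos^2\alpha(z_k)\big)^{1-x_k}$$

with respect to its law under $p\equiv1/2$. Define $e(\alpha)=\mathbb E_{1/2}[\hat\mu L_\alpha]$ for any measurable $\alpha$. For an angle function, $e(\alpha)=\mathbb E_p\hat\mu$.

**Lemma 2.** Consider a feasible mechanism, an angle function $\alpha$ and $p=\sin^2\alpha$. Let $\Delta$ be bounded and vanish wherever $\alpha\in\{0,\pi/2\}$. Then

$$\left|\frac{d}{dt}e(\alpha+t\Delta)\Big|_{t=0}\right|\le2\Big(s\operatorname{Var}_p(\hat\mu)\int A^p\Delta^2\Big)^{1/2}.$$

*Proof.* The product $L_{\alpha+t\Delta}$ has at most $s$ factors, so its derivative is uniformly bounded. Since $\hat\mu$ is integrable, we may differentiate under the expectation. The derivative of the product at zero is $L_\alpha Z$, where $Z=\sum_{k\in\mathcal O}\xi_k$ and

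$$\xi_k=2\Delta(z_k)\big(x_k\cot\alpha(z_k)-(1-x_k)\tan\alpha(z_k)\big).$$

We set $\xi_k=0$ when $\Delta(z_k)=0$.

List the terms in order of purchase. Given the types, the seed and the earlier purchases, the next term has mean zero and second moment $4\Delta(z_k)^2$ under $p$. Hence $\mathbb E_pZ=0$ and

$$\mathbb E_pZ^2=4\,\mathbb E_p\sum_{k\in\mathcal O}\Delta(z_k)^2=4s\int A^p\Delta^2.$$

The derivative of $e$ equals $\operatorname{Cov}_p(\hat\mu,Z)$, and the Cauchy-Schwarz inequality finishes the proof. ∎

Now let $\alpha,\alpha'$ be angle functions and $\Delta=\alpha'-\alpha$. For $0<t<1$, the function $\alpha+t\Delta$ is an angle function, and it lies in $(0,\pi/2)$ wherever $\Delta\ne0$. Applying Lemmas 1 and 2 along this segment and integrating gives

$$m(\alpha')-m(\alpha)-2\mathbb B\le e(\alpha')-e(\alpha)\le2\sqrt{s\mathbb V}\,\|\alpha'-\alpha\|_{\mathcal B}\tag{6}$$

with $\mathcal B=\mathcal A$. For a one-round mechanism, $A^p=A$ does not depend on $p$, so (6) holds with $\mathcal B=\{A\}$. This proves part (i).

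### B.2 Estimating a smooth function of bin means

Let $\phi_{\max}$ be the maximum of $\phi$. Fix $\eta\in(0,1/4)$ and an integer $n\ge\phi_{\max}/(\eta\rho)$. Split each interval $[0,\theta_i]$ into $n$ equal bins. This gives $d=nI$ bins, with population masses $\nu_j$. We identify vectors in $\mathbb R^d$ with step functions on the participants.

For $p\in\mathcal P$, let $\bar p\in[0,1]^d$ be its vector of bin means. Let $p^\circ$ equal $\bar p$ on participants and $p$ elsewhere. Then $p^\circ\in\mathcal P$ and $\mu(p^\circ)=\mu(p)$.

**Lemma 3.** Let $\Psi$ be smooth on a neighborhood of $[0,1]^d$, and put $G_j(y)=2\sqrt{y_j(1-y_j)}\,\partial_j\Psi(y)$. Suppose that numbers $\sigma_p\ge0$ satisfy

$$G(\bar p)\cdot h\le2\sigma_p\|h\|_{\mathcal B}\qquad(p\in\mathcal P,\ h\in\mathbb R^d).\tag{7}$$

Then there are feasible two-round mechanisms such that, uniformly in $p$,

$$s\,\mathbb E_p\big(\hat\mu-\Psi(\bar p)\big)^2\le\frac{\sigma_p^2}{1-2\eta}+o(1).$$

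If $\mathcal B$ is a singleton, the mechanisms are one-round.

*Proof.* **Step rules.** For $A\in\mathcal B$, let $\bar A$ be its vector of bin means. In each group, the oscillations of $A$ over the bins sum to at most one. Therefore

$$\int\phi\bar A\le\rho+\phi_{\max}/n\le(1+\eta)\rho.$$

Put $a_*=\min\{1,\rho/\phi_{\max}\}$, and let $\mathcal C\subset\mathbb R^d$ be the closure of $\{(1-2\eta)\bar A+\eta a_*\mathbf 1:A\in\mathcal B\}$. Since $(1-2\eta)(1+\eta)+\eta\le1$, the set $\mathcal C$ is a compact convex subset of $\mathcal A$. Its elements have coordinates at least $\eta a_*$, and

$$(1-2\eta)\|h\|_{\mathcal B}^2\le\max_{a\in\mathcal C}\sum_j\nu_ja_jh_j^2.\tag{8}$$

**The best rule at a known point.** Define

$$V(y,a)=\sum_j\frac{G_j(y)^2}{4\nu_ja_j},\qquad V(y)=\min_{a\in\mathcal C}V(y,a).$$

Both are bounded and Lipschitz in $y\in[0,1]^d$, uniformly in $a$. Let $a$ minimize $V(\bar p,\cdot)$, and put $h_j=G_j(\bar p)/(4\nu_ja_j)$. Then $G(\bar p)\cdot h=V(\bar p)$. First-order optimality over the convex set $\mathcal C$ gives

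$$\sum_j\nu_ja'_jh_j^2\le V(\bar p)/4\qquad(a'\in\mathcal C).$$

By (7) and (8), $V(\bar p)\le\sigma_p\sqrt{V(\bar p)/(1-2\eta)}$. Hence

$$V(\bar p)\le\sigma_p^2/(1-2\eta).\tag{9}$$

**The mechanism.** Offer a fixed rule $a^0\in\mathcal C$ to the first $s_1=\lceil\sqrt s\rceil$ agents. Let $y_j$ be the sum of the data purchased in bin $j$, divided by $s_1\nu_ja_j^0$ and clipped to $[0,1]$. Then $\mathbb E_p|y-\bar p|^2=O(1/s_1)$. All constants in this proof are independent of $p$ and $s$.

Offer a minimizer $a$ of $V(y,\cdot)$ to the other $s_2=s-s_1$ agents. In each round, select agents independently and use the payments (1). Each agent's menu lies in $\mathcal A$ and is independent of her own type, data point and report. The mechanism is therefore feasible by Lemma 1(ii). If $\mathcal B$ is a singleton, so is $\mathcal C$, and the mechanism is one-round.

Let $\mathcal O_j$ be the set of second-round agents selected from bin $j$, and put

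$$\hat p_j=y_j+\frac1{s_2\nu_ja_j}\sum_{k\in\mathcal O_j}(x_k-y_j).$$

Using a smooth cutoff, extend $\Psi$ to $\mathbb R^d$ with bounded second derivatives. Output $\hat\mu=\Psi(\hat p)$.

**The error.** Given the first round, $\hat p$ is an average of $s_2$ independent, identically distributed, uniformly bounded vectors with mean $\bar p$. So $\mathbb E_p|\hat p-\bar p|^4=O(s^{-2})$. By Taylor's theorem, $\hat\mu-\Psi(\bar p)$ differs from $\nabla\Psi(\bar p)\cdot(\hat p-\bar p)$ by $O(1/s)$ in $L^2$. The conditional second moment of this linear term is at most

$$\frac1{s_2}\sum_j\big(\partial_j\Psi(\bar p)\big)^2\,\frac{\bar p_j(1-\bar p_j)+(y_j-\bar p_j)^2}{\nu_ja_j}\le\frac{V(\bar p)+O(|y-\bar p|)}{s_2}.$$

The inequality uses $V(y,a)=V(y)$ and the Lipschitz property. Taking expectations and applying (9) proves the lemma. ∎

### B.3 The upper bound

Put $\beta=\beta_{\mathcal B}(v)$. Following McShane [12], define for $y\in\mathbb R^d$

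$$\psi(y)=\inf_\alpha\big\{m(\alpha)+\beta+2\sqrt v\,\|y-\alpha\|_{\mathcal B}\big\},$$

where $\alpha$ ranges over angle functions. The seminorm ignores non-participants, so $\psi$ is well defined. It is $2\sqrt v$-Lipschitz for this seminorm.

For $p\in\mathcal P$, let $\alpha^\circ=\arcsin\sqrt{p^\circ}$. Choosing $\alpha=\alpha^\circ$ gives $\psi(\arcsin\sqrt{\bar p})\le\mu(p)+\beta$. By (3), every $\alpha$ satisfies $m(\alpha)+2\sqrt v\,\|\alpha^\circ-\alpha\|_{\mathcal B}\ge\mu(p)-2\beta$. Together these give

$$|\psi(\arcsin\sqrt{\bar p})-\mu(p)|\le\beta.\tag{10}$$

Convolve $\psi$ with a smooth probability density supported in $[-\eta,\eta]^d$. The result $\psi_\eta$ has the same Lipschitz property. It differs from $\psi$ by at most $2\sqrt v\,\eta$, because $\|h\|_{\mathcal B}\le\max_j|h_j|$. Set

$$T(t)=\arcsin\sqrt{\eta+(1-2\eta)t},\qquad\Psi(y)=\psi_\eta\big(T(y_1),\dots,T(y_d)\big).$$

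The function $T$ is smooth near $[0,1]$. Since $\eta+(1-2\eta)t$ is at least as close to $1/2$ as $t$ is, we have $0\le2\sqrt{t(1-t)}\,T'(t)\le1$. Multiplying coordinates by numbers in $[0,1]$ cannot increase the seminorm. By the chain rule, (7) therefore holds with $\sigma_p=\sqrt v$.

Lemma 3 and (10) now give mechanisms with

$$\limsup s\mathbb V\le\frac v{1-2\eta},\qquad\limsup\mathbb B\le\beta+2\sqrt v\Big(\eta+\sup_{t\in[0,1]}|T(t)-\arcsin\sqrt t|\Big).$$

The right sides tend to $v$ and $\beta$ as $\eta\to0$. Letting $\eta$ decrease slowly enough with $s$ proves part (ii). ∎

## C Proof of Theorem 2

**The right side of (4) is a lower bound.** Given the parameters, take $\alpha_i\equiv a_i$. Take $\alpha_i'=\min\{a_i+\max\{\delta_i,\tau\sqrt{\phi_i}\},\pi/2\}$ on participants and $\alpha_i'=\pi/2$ elsewhere. Both are angle functions, and $m(\alpha')-m(\alpha)=\sum_iq_iH_i$. On participants,

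$$(\alpha_i'-\alpha_i)^2\le\tau^2\phi_i+(\delta_i^2-\tau^2\phi_i)_+.$$

Integrating against any $A\in\mathcal A$ bounds $\|\alpha'-\alpha\|_{\mathcal A}^2$ by the expression in parentheses in (4).

**Choosing $\tau$ and $\delta_i$.** For the converse, fix angle functions $\alpha,\alpha'$. Put $\Delta=\alpha'-\alpha$, $p=\sin^2\alpha$ and $p'=\sin^2\alpha'$.

The rule $A=0$ satisfies the budget constraint strictly, so Lagrange duality applies to (2). A non-increasing function with values in $[0,1]$ is a mixture of indicators of initial intervals. Hence there is $\lambda_0\ge0$ with

$$\|\Delta\|_{\mathcal A}^2=\lambda_0\rho+\sum_iq_iE_i,\qquad E_i=\max_{0\le u\le\theta_i}\int_0^u(\Delta_i^2-\lambda_0\phi_i).$$

Fix $\varepsilon>0$ and put $\tau^2=\lambda_0+\varepsilon$. Choose $\delta_i\ge0$ such that $\int_0^{\theta_i}(\delta_i^2-\tau^2\phi_i)_+=E_i$. The expression in parentheses in (4) then equals $\|\Delta\|_{\mathcal A}^2+\varepsilon\rho$. Since $\varepsilon$ is arbitrary, it suffices to show in each group that

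$$\int_0^1(p_i'-p_i)\,du\le\max_{a_i}H_i.\tag{11}$$

Drop the group index. Let $D=\max\{\delta,\tau\sqrt\phi\}$ on $[0,\theta]$ and $D=\infty$ on $(\theta,1]$. Then $D$ is non-decreasing and bounded away from zero. Let $u_0$ be the length of the initial interval $\{u\le\theta:\tau^2\phi(u)<\delta^2\}$. By the choice of $\delta$,

$$\int_0^u\Delta^2\le E+\tau^2\int_0^u\phi=\int_0^uD^2\qquad(u_0\le u\le\theta).\tag{12}$$

**Choosing $a$.** We have $H(a)=\int_0^1S(a+D)\,du-\sin^2a$. If $D\ge\pi/2$ almost everywhere, then $H(0)=1$ and (11) is immediate. Otherwise $H'(0)>0$ and $H(0)>0=H(\pi/2)$, so $H$ has an interior maximizer $a$. Define

$$\omega=\frac{S'(a+D)}{2D},\qquad\zeta=\frac{S'(a+D)}{\sin2a}-1.$$

Where $a+D\ge\pi/2$, we have $\omega=0$ and $\zeta=-1$, and we read products with $\omega$ as zero. The condition $H'(a)=0$ says that $\int_0^1\zeta=0$.

**A pointwise inequality.** We claim that

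$$p'-p\le S(a+D)-\sin^2a+\omega(\Delta^2-D^2)+\zeta(p-\sin^2a).\tag{13}$$

If $a+D\ge\pi/2$, this reads $p'\le1$. Otherwise, write

$$\Delta^2=\arccos^2\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big).$$

The inner function is jointly concave in $(p,p')$. The function $\arccos^2$ is decreasing and convex on $[0,1]$, since its derivative at $\cos y$ is $-2y/\sin y$. So $\Delta^2$ is jointly convex in $(p,p')$. Its tangent plane at $(\sin^2a,\,S(a+D))$ gives

$$\Delta^2\ge D^2+\frac{2D}{S'(a+D)}\big(p'-S(a+D)\big)-\frac{2D}{\sin2a}(p-\sin^2a).$$

Multiplying by $\omega$ and rearranging gives (13).

**Integrating (13).** The function $y\mapsto\sin(2a+2y)$ is concave and non-negative on $[0,\pi/2-a]$, so its ratio to $y$ is non-increasing. Thus $\omega$ is bounded, non-negative and non-increasing. It is constant on $[0,u_0)$ and zero beyond $\theta$. Each non-empty set $\{\omega>r\}$ with $r>0$ is therefore an initial interval ending in $[u_0,\theta]$. Integrating (12) over these sets gives $\int_0^1\omega(\Delta^2-D^2)\le0$.

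Next, $\sin(2a+2D)-\sin2a=2\cos(2a+D)\sin D$. It follows that $\zeta\ge0$ exactly where $D\le\pi/2-2a$, which is an initial interval. Since $p$ is non-decreasing, there is a constant $p_*$ with $\zeta(p-p_*)\le0$ everywhere. Together with $\int_0^1\zeta=0$, this gives $\int_0^1\zeta(p-\sin^2a)\le0$.

Integrating (13) now yields (11). ∎

## D Proof of Theorem 3

### D.1 Lower bounds

Consider one feasible mechanism with $\mathbb B\le\beta$ and $s\mathbb V\le v$. The bounds below are continuous in $\beta$, so they extend to attainable pairs.

**All mechanisms.** For $u\le u_1$, apply (6) to $\alpha=0$ and $\alpha'=(\pi/2)\mathbf 1_{[u,1]}$. The means differ by $1-u$, so

$$(u_1-u)^2\le\pi^2v\,\sup_{A\in\mathcal B}\int_u^\theta A.\tag{14}$$

Every $A\in\mathcal A$ satisfies $\int_u^\theta A\le\min\{1,\rho/\phi(u)\}$. Hence $\pi^2v\ge u_1^2$ and $\pi^2v\rho\ge(u_1-u)^2\phi(u)$.

Next take $\tau=\pi/(4\sqrt{\phi(u_2)})$, $\alpha=\pi/4$ and $\alpha'=\pi/4+\min\{\tau\sqrt\phi,\pi/4\}$. We may assume $u_2>0$, since otherwise $K_0=0$. Then $\alpha'=\pi/2$ on $[u_2,1]$, which has length $4\beta$. For $y\in[0,\pi/4]$, we have $\sin^2(\pi/4+y)-1/2\ge2y/\pi$. Therefore

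$$m(\alpha')-m(\alpha)\ge2\beta+\frac2\pi\tau\sqrt{K_0},\qquad\|\alpha'-\alpha\|_{\mathcal A}\le\tau\sqrt\rho.$$

By (6), $\pi^2v\rho\ge K_0$.

**One-round mechanisms.** With $\mathcal B=\{A\}$, inequality (14) says that

$$\pi^2v\int_u^\theta A(y)\,dy\ge\int_u^\theta2(u_1-y)_+\,dy\qquad(0\le u\le\theta).$$

The function $\phi$ is non-negative and non-decreasing, so it is a non-negative mixture of indicators of final intervals. Hence

$$\pi^2v\rho\ge\pi^2v\int\phi A\ge2\int_0^{u_1}(u_1-u)\phi(u)\,du.$$

**Linear mechanisms.** Let $U_k$ be the cost quantile of agent $k$. The joint law of the quantiles, the weights and $\mathcal O$ does not depend on $p$. Comparing $p=0$ with $p=\mathbf 1_{[u,1]}$ gives

$$\mathbb E\sum_{k\in\mathcal O}|W_k|\mathbf 1\{U_k\ge u\}\ge(u_1-u)_+.$$

Writing $\sqrt\phi$ as a mixture of indicators of final intervals, we get

$$\mathbb E\sum_{k\in\mathcal O}|W_k|\sqrt{\phi(U_k)}\ge\sqrt{K_{\rm lin}}.$$

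At $p\equiv1/2$, conditioning on the types and the seed gives $\mathbb E\sum_{k\in\mathcal O}W_k^2\le4\mathbb V$. Lemma 1 gives $\mathbb E\sum_{k\in\mathcal O}\phi(U_k)\le s\rho$. By the Cauchy-Schwarz inequality, $K_{\rm lin}\le4v\rho$.

### D.2 Upper bounds

For the class under consideration, put $M=\max\{1,K_\bullet/\rho\}$. For $0<u\le\theta$ and $K=(\int_0^u\sqrt\phi)^2$, the *square-root rule on $[0,u]$* is $A=\min\{1,\rho/\sqrt{K\phi}\}\mathbf 1_{[0,u]}$. It belongs to $\mathcal A$ and satisfies

$$\int_0^u\frac1A\le1+\frac K\rho.\tag{15}$$

**Linear mechanisms.** Select agents independently with the square-root rule on $[0,u_1]$, and output

$$\hat\mu=\frac12+\frac1s\sum_{k\in\mathcal O}\frac{x_k-1/2}{A(U_k)}.$$

The bias is $|\int_{u_1}^1(p-1/2)|\le\beta$. By (15), $s\mathbb V\le M/2$.

**A bound on differences of means.** Fix angle functions $\alpha,\alpha'$, and put

$$\Delta=|\alpha'-\alpha|,\qquad\chi=\min\{1,2\Delta^2\},\qquad p_*=\sin^2\alpha(u_1).$$

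We bound $\sin^2\alpha'-\sin^2\alpha$ on three intervals.

- On $[0,u_2]$, it is at most $\Delta$.
- On $[u_2,u_1]$, it is at most $1$ and at most $2\Delta\sin\alpha+\Delta^2\le p_*+2\Delta^2$. Hence it is at most $p_*+\chi$.
- On $[u_1,1]$, it is at most $1-p_*$.

The last two bounds use the monotonicity of $\alpha$. Since $u_1-u_2\le2\beta=1-u_1$, the terms containing $p_*$ have a non-positive total. Thus

$$m(\alpha')-m(\alpha)-2\beta\le X+Y,\qquad X=\int_0^{u_2}\Delta,\quad Y=\int_0^{u_1}\chi.\tag{16}$$

Let $A_1$ be the square-root rule on $[0,u_2]$, with $A_1=0$ if $u_2=0$. By (15) and the Cauchy-Schwarz inequality,

$$X^2\le2M\int A_1\Delta^2.\tag{17}$$

**One-round mechanisms.** The rule $A_2(u)=(u_1-u)_+/M$ lies in $\mathcal A$, because its cost is at most $K_{\rm one}/(2M)\le\rho$. Since $0\le\chi\le1$, the integral $\int_0^{u_1}(u_1-u)\chi$ is at least $\int_{u_1-Y}^{u_1}(u_1-u)\,du=Y^2/2$. As $\Delta^2\ge\chi/2$, we get

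$$Y^2\le4M\int A_2\Delta^2.$$

Let $A=(A_1+A_2)/2$. Combining the last display with (17) gives $X+Y\le\sqrt{12M}\,\|\Delta\|_{\{A\}}$. The rule $A$ does not depend on $\alpha$ or $\alpha'$, so (16) gives $\beta_{\{A\}}(3M)\le\beta$. By Theorem 1, $v_{\rm one}(\beta)\le3M$.

**All mechanisms.** Here the rule may depend on $\Delta$. If $Y>0$, take

$$A_3=\frac Y{2M}\mathbf 1_{[0,\,u_1-Y/2]}.$$

Since $\phi(u)\le K_{\rm all}/(u_1-u)^2$, its cost is at most $\frac Y{2M}\cdot\frac{2K_{\rm all}}Y\le\rho$. So $A_3\in\mathcal A$. Moreover, $\int_0^{u_1-Y/2}\chi\ge Y/2$, and therefore

$$\|\Delta\|_{\mathcal A}^2\ge\int A_3\Delta^2\ge\frac{Y^2}{8M}.$$

With (17), this gives $X+Y\le\sqrt{18M}\,\|\Delta\|_{\mathcal A}$, which also holds when $Y=0$. Hence $\beta_{\mathcal A}(9M/2)\le\beta$. By Theorem 1, $v_{\rm all}(\beta)\le9M/2$. ∎

## E Proofs of Corollaries 1 and 2 and Proposition 1

**Proof of Corollary 1.** Write $K=K_{\rm all}$. We have $\phi(0)=(1-b)c_{\min}$ and $K\ge u_1^2\phi(0)$. The derivative of $(1-b)uF^{-1}(u)$ is $\phi(u)$, so

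$$\int_0^{u_1}\phi=(1-b)u_1F^{-1}(u_1)\le u_1R\,\phi(0)\le RK/u_1.$$

Split $[0,u_1]$ at the point where $u_1-u=u_1/R$. On the first part, use $\phi\le K/(u_1-u)^2$. On the second, use the last display, with the Cauchy-Schwarz inequality for the integral of $\sqrt\phi$. This gives

$$\int_0^{u_1}\sqrt\phi\le\sqrt K(1+\ln R),\qquad\int_0^{u_1}(u_1-u)\phi\le K(1+\ln R).$$

Since $u_1\ge1/2$, Theorem 3 gives $v_{\rm all}(\beta)\ge\max\{1,K/\rho\}/(4\pi^2)$. The first two claims follow from the upper bounds in (5).

For the last claim, if $\beta<1/4$, then $K_{\rm lin}$ at bias $2\beta$ equals $K_0$ at bias $\beta$, and $K_0\le K$. If $\beta=1/4$, the constant estimate $1/2$ has bias $2\beta$ and no variance. ∎

**Proof of Corollary 2.** Put $\kappa=\theta R/(R-1)\in[1/2,2]$ and $Q=(1-b)\kappa^2$, so that $Q\ge\rho$. On $[1,R]$,

$$f(c)=\kappa/c^2,\qquad\phi(c)=(1-b)c^2,\qquad\theta-F(c)=\kappa(1/c-1/R).$$

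Above $R$ the density is constant, so $\phi$ continues to increase. Here $u_1=\theta$, and direct computation gives

$$K_{\rm lin}=Q\ln^2R,\qquad2\int_0^\theta(\theta-u)\phi\,du=2Q\Big(\ln R-1+\frac1R\Big),$$

$$\sup_{u\le\theta}(\theta-u)^2\phi(u)=Q(1-1/R)^2.$$

If $F(c)\le u_2=2\theta-1$, then $\kappa/c\ge1-\theta$, so $c\le2/(1-\theta)$. Hence $K_0\le Q\ln^2\big(2/(1-\theta)\big)$. Substituting these values in (5) proves the claim. ∎

**Proof of Proposition 1.** The proofs of Lemmas 1 and 2 do not use the monotonicity of $p$. So (6) now holds for all measurable $\alpha,\alpha'$ with values in $[0,\pi/2]$, and $\pi^2v\ge u_1^2$ as before.

Take $\tau=\pi/(2\sqrt{\phi(u_1)})$, $\Delta=\min\{\tau\sqrt\phi,\pi/2\}$, $\alpha=\pi/4-\Delta/2$ and $\alpha'=\pi/4+\Delta/2$. Then

$$m(\alpha')-m(\alpha)=\int\sin\Delta\ge2\beta+\frac2\pi\tau\sqrt{K_{\rm lin}},\qquad\|\Delta\|_{\mathcal A}\le\tau\sqrt\rho.$$

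By (6), every feasible mechanism with $\mathbb B\le\beta$ and $s\mathbb V\le v$ satisfies $\pi^2v\rho\ge K_{\rm lin}$. This extends to attainable pairs by continuity in $\beta$. The linear mechanism of Appendix D.2 gives the upper bound, since its analysis holds for every $p$. ∎

## F Proof of Proposition 2

Fix a feasible mechanism with $s_0$ agents, estimator $\hat\mu_0$ and finite objective value $J_0$. Fix $\eta$ and the bins of Appendix B.2. Let $j(k)$ be the bin of agent $k$, and define the polynomial

$$\Psi(y)=\mathbb E_{1/2}\Big[\hat\mu_0\prod_{k\in\mathcal O}2y_{j(k)}^{x_k}(1-y_{j(k)})^{1-x_k}\Big].$$

Then $\Psi(\bar p)=\mathbb E_{p^\circ}\hat\mu_0$.

Given $h\in\mathbb R^d$, set to zero the coordinates at which $\bar p_j\in\{0,1\}$. This leaves $G(\bar p)\cdot h$ unchanged and does not increase $\|h\|_{\mathcal A}$. Lemma 2 at $p^\circ$ then gives (7) with $\mathcal B=\mathcal A$ and $\sigma_p^2=s_0\operatorname{Var}_{p^\circ}(\hat\mu_0)\le J_0$.

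Since $\mu(p^\circ)=\mu(p)$, Lemma 3 yields two-round mechanisms whose objective at $p$ is at most

$$\frac{s_0\operatorname{Var}_{p^\circ}(\hat\mu_0)}{1-2\eta}+\lambda|\mathbb E_{p^\circ}\hat\mu_0-\mu(p^\circ)|+o(1)\le\frac{J_0}{1-2\eta}+o(1),$$

uniformly in $p$. Let $\eta\to0$ and $J_0\to J$ slowly as $s\to\infty$. The resulting two-round mechanisms have limiting value at most $J$. Since $J_s\ge J$ for every $s$, this proves the first statement.

Finally, the objective of any mechanism lies between $\frac12(s\mathbb V+\lambda\mathbb B)$ and $s\mathbb V+\lambda\mathbb B$. The two bounds on $J$ follow from parts (i) and (ii) of Theorem 1. ∎
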